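\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\allowdisplaybreaks

\begin{document}
\title{Fading Memory, Weak-Noise Performance and Probability of Anomaly in Chaotic Modulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniformly distributed parameter serves, without scrambling, as the initial state of a piece-wise linear chaotic system, whose output is observed in white Gaussian noise. The system has finitely many full increasing branches, with bounded slopes that may depend on time and on the past itinerary. We ask how fast the dependence on the past may fade if the parameter is to be estimated within $e^{-nR}$ with probability of anomaly $o(n^{-a})$. Suppose that symbols more than $k$ steps old change the vector of branch lengths by at most $(m+o(1))/k$ in squared Hellinger distance. When the itinerary is transmitted, the supremum of $R$ over all such systems is, at every SNR, zero for $m<1+a$, and the Augustin--R\'enyi capacity of order $1-(1+a)/(2m)$ for $m>1+a$. It thus jumps from zero to the cutoff rate and then climbs to the Shannon capacity. When the state is transmitted, the supremum for any fixed $m>0$ and $a$ is the capacity minus the shaping loss, up to a term that vanishes at high SNR. Consequently, at high SNR the state is the better signal when $0<m/(1+a)<\chi$, and the itinerary is the better one when $m/(1+a)>\chi$, where $\chi\approx1.06$.
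\end{abstract}

\section{Introduction}

In twisted modulation, a parameter $\theta\in[0,1]$ is mapped into a signal $U_1,U_2,\ldots$, and it is estimated from
\begin{equation}
Y_t=U_t+Z_t,\qquad t=1,2,\ldots,n,
\end{equation}
where $\{Z_t\}$ are independent standard Gaussian variables. With this normalization, the allowed power $\gamma>0$ is also the signal-to-noise ratio (SNR). Following \cite[Chap.\ 8]{WJ65} and \cite{Merhav19}, a modulator is judged by the probability of a gross error, called an anomaly, and by the accuracy obtained in its absence. Chaotic systems started at $\theta$ are natural modulators, since they magnify small changes of the initial state \cite{CW98}, \cite{HM04}.

Merhav \cite{Merhav23} examined piece-wise linear chaotic maps in this framework. Such a map emits a state sequence and a quantized version of it, the itinerary. For the state signal, he bounded the high-SNR exponent of the estimation error by $C-\mu$, where $C=\frac12\ln(1+\gamma)$ is the capacity and $\mu=\frac12\ln(2\pi e/12)$ is the shaping loss. For the itinerary signal, he approached $C$ by quantizing $\theta$ and scrambling it with a random table, chosen for the given $n$. He also introduced maps whose branches depend on the entire past, and concluded that this memory adds nothing.

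The scrambler, however, supplies all of the error protection in that scheme. Without it, a memoryless map has distant initial states whose itineraries differ in one symbol only, and these cannot be told apart reliably. This is the obstruction to denoising chaos found by Lalley \cite{Lalley99} and by Lalley and Nobel \cite{LN06}. If $\theta$ itself is the initial state, protection must come from memory. This paper asks how much memory is needed: how weak may the influence of the remote past be, and what is the price of weakening it?

Coding theory describes the two extremes. A convolutional code with a fixed constraint length eventually makes errors on a long message \cite{Viterbi67}. Tree codes in which old symbols retain their full influence are reliable at all rates below capacity \cite{SM06}, \cite{BIPS12}. Reliability that improves without limit is also provided by Elias's iterated codes \cite{Elias54}, by Kieffer's stationary codes \cite{Kieffer81}, and by chaotic schemes that adapt their bandwidth or energy \cite{TE19}. None of these works constrains the influence of the past to fade. That constraint is standard in the ergodic theory of $g$-measures, where variations of order $k^{-1/2}$ at lag $k$ form the critical scale for uniqueness of the stationary law \cite{JO03}, \cite{BHS18}, \cite{BCJO23}. We use the same scale and, like \cite{BCJO23}, the Hellinger distance. We know of no earlier result on the rate that such a process can carry through noise.

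For the itinerary signal we determine this rate at every SNR, jointly with the polynomial decay of the probability of anomaly, except at a single critical amount of memory. Below the critical amount the rate is zero. Just above it, the rate is the cutoff rate, and beyond that it runs through the Augustin--R\'enyi capacities of all orders between $\frac12$ and $1$. The state signal behaves differently. Any positive amount of memory on this scale suffices to attain $C-\mu$ as the SNR grows, so for weak memory the ranking of the two signals in \cite{Merhav23} is reversed. Our probabilities are averaged over a uniform $\theta$. The systems may be time-varying, as in \cite{Merhav23}, and their alphabets may be arbitrarily large. They are constructed by random coding, with no claim about complexity.

Several tools are borrowed. The lower bound uses bursts of noise, as Jacobs and Berlekamp \cite{JB67} did for sequential decoding, and a second moment truncated by a barrier, as in the theory of branching processes \cite{Bramson78}. The constructions use Gallager's bound \cite{Gallager68}, and the one for the state signal reduces the channel to Poltyrev's unconstrained model \cite{Poltyrev94}.

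The paper is organized as follows. Section \ref{setting} defines the problem and states the results. Section \ref{properties} collects preliminary facts. Section \ref{lower} proves the converse for the itinerary signal, and Section \ref{itinerary} the matching direct part. Section \ref{state} treats the state signal. Two derivations are deferred to the appendices.

\section{The Setting and the Main Results}
\label{setting}

A \emph{system} consists of an integer $r\ge2$ and conditional distributions $p_t(\cdot|x^{t-1})$, $t\ge1$, on $\{0,\ldots,r-1\}$, all of whose entries are at least some $p_0>0$. Both $r$ and $p_0$ may depend on the system. Put $F_t(x|x^{t-1})=\sum_{x'<x}p_t(x'|x^{t-1})$, and let $S_0=\theta$ be uniform on $[0,1]$. As in \cite[Section 6]{Merhav23}, the itinerary $\{X_t\}$ and the states $\{S_t\}$ are defined by
\begin{equation}
\label{recursion}
F_t(X_t|X^{t-1})\le S_{t-1}<F_t(X_t+1|X^{t-1}),\qquad
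S_t=\frac{S_{t-1}-F_t(X_t|X^{t-1})}{p_t(X_t|X^{t-1})}.
\end{equation}
An \emph{itinerary modulator} sends $U_t=c(X_t)$, where $c$ is a real function with $\limsup_n\frac1n\sum_{t\le n}\E U_t^2\le\gamma$. A \emph{state modulator} sends $U_t=\sqrt{12\gamma}\,(S_t-\frac12)$. Neither depends on $n$.

Let $h^2(p,p')=\frac12\sum_x\big(\sqrt{p(x)}-\sqrt{p'(x)}\big)^2$. The influence of symbols more than $k$ steps old is
\begin{equation}
m_k=\sup h^2\big(p_t(\cdot|x^{t-1}),\,p_t(\cdot|\tilde x^{t-1})\big),
\end{equation}
where the supremum is over $t>k$ and all pairs of pasts that share their last $k$ symbols. We call $\limsup_k k\,m_k$ the \emph{memory coefficient}. It is zero for memoryless systems and for Markov systems of any order.

For estimators $\hat\theta_n=\hat\theta_n(Y^n)$, the anomaly event at rate $R$ is
\begin{equation}
\calO_n=\{|\hat\theta_n-\theta|>e^{-nR}\}.
\end{equation}
Outside it, a convex even cost $\rho$ is at most $\rho(e^{-nR})$, so $R$ governs the weak-noise exponent of \cite{Merhav19}, \cite{Merhav23}. Given $a\ge0$, a modulator \emph{achieves} $(R,a)$ if $\Pr\{\calO_n\}=o(n^{-a})$ for some estimators. For $a=0$ this only asks that the probability of anomaly vanish. Averaging over $\theta$ is necessary for the itinerary signal: every finite string is a possible itinerary, so the worst-case probability of anomaly cannot vanish.

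Let $R_X(m,a)$ and $R_S(m,a)$ be the suprema of the rates $R\ge0$ for which $(R,a)$ is achieved by an itinerary modulator and by a state modulator, respectively, with memory coefficient at most $m$.

For $0<\alpha<1$, define
\begin{equation}
b=\frac{1+\alpha\gamma+\sqrt{(1+\alpha\gamma)^2-4\alpha(1-\alpha)\gamma}}{2},\qquad v=\frac{b-1+\alpha}{\alpha},
\end{equation}
\begin{equation}
\label{Calpha}
C_\alpha(\gamma)=\frac{\alpha\gamma}{2b}+\frac{\ln b-\alpha\ln v}{2(1-\alpha)}.
\end{equation}
This is the Augustin--R\'enyi capacity of order $\alpha$ of the power-constrained Gaussian channel \cite{Nakiboglu19}; the proofs use only the formula. It is continuous in $(\alpha,\gamma)$, it equals the cutoff rate at $\alpha=\frac12$, and it tends to $C$ as $\alpha\to1$.

\begin{theorem}
\label{thm1}
For every $\gamma>0$ and $a\ge0$,
\[
R_X(m,a)=\begin{cases}0,&0\le m<1+a,\\[2pt]
C_{\alpha^*}(\gamma),&1+a<m<\infty,\end{cases}
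\qquad\text{where }\ \alpha^*=1-\frac{1+a}{2m}.
\]
\end{theorem}

\begin{theorem}
\label{thm2}
For every fixed $m>0$ and $a\ge0$, $R_S(m,a)=\frac12\ln\gamma-\mu+o(1)$ as $\gamma\to\infty$.
\end{theorem}

We do not determine $R_X$ at $m=1+a$, but monotonicity in $m$ shows that it is at most $C_{1/2}(\gamma)$ there. From (\ref{Calpha}), as $\gamma\to\infty$,
\[
C_\alpha(\gamma)=\frac12\ln\gamma-\frac12\left[\frac{\ln(1/\alpha)}{1-\alpha}-1\right]+o(1).
\]
The loss term decreases from $0.193$ at $\alpha=\frac12$ to $0$ at $\alpha=1$. It equals $\mu\approx0.176$ at a unique point $\alpha_0\approx0.528$. The two theorems therefore give the following.

\begin{corollary}
Let $\chi=1/[2(1-\alpha_0)]\approx1.06$, and fix $m>0$ and $a\ge0$. For all sufficiently large $\gamma$, $R_S(m,a)>R_X(m,a)$ if $m<\chi(1+a)$, and $R_X(m,a)>R_S(m,a)$ if $m>\chi(1+a)$.
\end{corollary}

\section{Properties of the Systems and of the Channel}
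\label{properties}

\noindent
1.~\emph{Cells.} By (\ref{recursion}), the values of $\theta$ that produce $x^t$ form an interval of length $p(x^t)=\prod_{i\le t}p_i(x_i|x^{i-1})$, which we call a cell. Cells are ordered lexicographically. Given $X^t$, $\theta$ is uniform on its cell and $S_t$ is uniform on $[0,1]$.

\medskip\noindent
2.~\emph{Laws that share a recent past.} Suppose that the memory coefficient is at most $m$, and let $m'>m$. Fix $t$ and the last $k-1$ symbols of the past. Let $\calK$ be the convex hull of the laws $p_t(\cdot|x^{t-1})$ as the older symbols vary. All entries are at least $p_0$, so ratios of members of $\calK$ are $\exp\{O(k^{-1/2})\}$. Fix $p_*\in\calK$ and put $\|f\|^2=\sum_xf^2(x)/p_*(x)$. Taylor expansion gives, uniformly on $\calK$ as $k\to\infty$,
\[
D(p\|p')=(\tfrac12+o(1))\|p-p'\|^2,\qquad h^2(p,p')=(\tfrac18+o(1))\|p-p'\|^2 .
\]
Hence the squared diameter of $\calK$ is at most $(8m+o(1))/k$. For large $k$ and $p,p'\in\calK$,
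\begin{equation}
\label{midpoint}
D\big(\tfrac12(p+p')\,\big\|\,p\big)\le m'/k .
\end{equation}
By Jung's theorem \cite{Jung01}, a compact convex set of diameter $\Delta$ in a Euclidean space contains a point within $\Delta/\sqrt2$ of all its points. Call this point $\bar p$, the \emph{center}. It depends only on $t$ and the last $k-1$ symbols. For large $k$, $p\in\calK$ and $\tilde p=\alpha p+(1-\alpha)\bar p$,
\begin{equation}
\label{center}
D(\tilde p\|p)\le 2m'(1-\alpha)^2/k,\qquad D(\tilde p\|\bar p)\le 2m'\alpha^2/k .
\end{equation}

\noindent
3.~\emph{A tilted channel.} Let $W_u$, $G$ and $V_u$ be the densities of $\calN(u,1)$, $\calN(0,v)$ and $\calN(\alpha vu/b,\,v/b)$. Completing the square gives
\begin{equation}
\label{tilt}
W_u^\alpha\,G^{1-\alpha}=e^{-(1-\alpha)D_\alpha(u)}\,V_u,\qquad
D_\alpha(u)=C_\alpha(\gamma)+\frac{\alpha(u^2-\gamma)}{2b},
\end{equation}
and $D_\alpha(u)\ge0$ by H\"older's inequality. Taking logarithms and averaging under $V_u$,
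\begin{equation}
\label{variational}
D(V_u\|G)+\frac{\alpha}{1-\alpha}D(V_u\|W_u)=D_\alpha(u).
\end{equation}
The number $b$ solves $b^2-(1+\alpha\gamma)b+\alpha(1-\alpha)\gamma=0$, which is equivalent to $(\alpha v/b)^2\gamma+v/b=v$. Thus
\begin{equation}
\label{fixedpoint}
\E V_U(y)=G(y)\quad\text{for }U\sim\calN(0,\gamma).
\end{equation}
The quadratic is negative at $1$, so $v>b>1$. In particular, $D(V_u\|W_u)>0$ for every $u$.

\section{A Lower Bound on the Probability of Anomaly}
\label{lower}

In this section we prove the converse part of Theorem \ref{thm1}. Fix an itinerary modulator with memory coefficient at most $m$, and estimators with $\Pr\{\calO_n\}=o(n^{-a})$ at some rate $R>0$. We shall cut time into short phrases, and for each phrase change the probability law so that this phrase becomes ambiguous. The next lemma shows that if each change costs $\kappa\ln n$ nats, then the contributions of the different phrases essentially add up.

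Let $P$ be the true law and $\calF_t=\sigma(X^t,Y^t)$. For each $n$, let $\ell=O(\ln n)$ be a positive integer and $N=\lceil n/\ell\rceil$. Let $0=T_0<\cdots<T_N$ be bounded stopping times with $T_i-T_{i-1}\ge\ell$. Define $P_i$ by
\[
\frac{dP_i}{dP}=\Lambda_i=\prod_t\lambda_{i,t},
\]
where $\lambda_{i,t}>0$ is $\calF_t$-measurable, $\E[\lambda_{i,t}|\calF_{t-1}]=1$, and $\lambda_{i,t}=1$ unless $T_{i-1}<t\le T_i+n$. Write $\xi_{i,k}=\ln\lambda_{i,T_i+k}$ for $1\le k\le n$.

\begin{lemma}
\label{lem1}
Let $\kappa_1,\kappa_2\ge0$ satisfy $\kappa_1+\kappa_2<1+a$. Suppose that the following hold, with constants independent of $i$ and $n$.
\begin{enumerate}
\item[(i)] $\max_iP_i\{\sum_{t\le T_i}\ln\lambda_{i,t}>(\kappa_1+\epsilon)\ln n\}\to0$ for every $\epsilon>0$.
\item[(ii)] $|\xi_{i,k}|=O(k^{-1/2})$, and for large $k$ the $P_i$-mean of $\xi_{i,k}$ given $\calF_{T_i+k-1}$ is at most $\kappa_2/k$.
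\item[(iii)] $\sum_{i=1}^NP_i(\calO_n)\ge\delta N$ for some $\delta>0$ and all large $n$.
\end{enumerate}
Then $\liminf_nn^aP(\calO_n)>0$.
\end{lemma}

The proof is in Appendix A. The conclusion contradicts our assumption on the estimators, so it remains to construct the laws $P_i$.

\medskip\noindent
\emph{The case $m<1+a$.} Choose $m'\in(m,1+a)$, $\ell=1$ and $T_i=i$. Under $P_i$, nothing changes unless $X_i\in\{0,1\}$. In that event, each of the next $n$ symbols is drawn from the average of its two conditional laws, one with $x_i=0$ and the other with $x_i=1$. By (\ref{midpoint}), conditions (i) and (ii) hold with $\kappa_1=0$ and $\kappa_2=m'$.

Reveal to the receiver all of $X^{i+n}$ except $X_i$. Given $X^{i-1}$ and $X_i\in\{0,1\}$, the later revealed symbols are independent of $X_i$ under $P_i$, so only $Y_i$ carries information on it. The cells of $(x^{i-1},0,x_{i+1})$ and $(x^{i-1},1,x_{i+1})$ are separated by at least one cell of the same depth, hence by at least $p_0^{i+1}$. Whenever $p_0^{i+1}>2e^{-nR}$, an estimate without anomaly identifies $X_i$, and so
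\[
P_i(\calO_n)\ge p_0\int\min\{W_{c(0)}(y),W_{c(1)}(y)\}\,dy>0 .
\]
This applies to a fixed positive fraction of the indices $i$, which gives (iii). No $R>0$ is therefore achievable.

\medskip\noindent
\emph{The case $m>1+a$.} Suppose that $R>C_{\alpha^*}(\gamma)$. Choose $\alpha\in(\alpha^*,1)$, $m'>m$ and $R'$ such that $C_\alpha(\gamma)<R'<R$ and $2m'(1-\alpha)<1+a$. Put
\[
\kappa_1=2m'\alpha(1-\alpha),\qquad\kappa_2=2m'(1-\alpha)^2,
\]
so that $\kappa_1+\kappa_2<1+a$. Let $T_i$ be the first time at which
\begin{equation}
\label{stop}
\sum_{t=T_{i-1}+1}^{T_i}D(V_{U_t}\|W_{U_t})\ge\kappa_1\ln n .
\end{equation}
The summands take finitely many positive values. Hence the phrase $B_i=(X_{T_{i-1}+1},\ldots,X_{T_i})$ has length between two deterministic integers $\ell$ and $\ell'$, both of order $\ln n$.

Under $P_i$, the channel is $V$ instead of $W$ during $B_i$. After that, for $1\le k\le n$, the symbol $X_{T_i+k}$ is drawn from the law $\tilde p$ of (\ref{center}), whose center is determined by the $k-1$ symbols that have followed $B_i$. The law of $X^{T_i}$ is unchanged. Given $X^{T_i}$, the log-likelihood ratio of the phrase has mean $\kappa_1\ln n+O(1)$ and variance $O(\ln n)$, which gives (i). Condition (ii) follows from (\ref{center}).

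To verify (iii), call the past $X^{T_{i-1}}$ \emph{active} if $T_{i-1}<n$ and $p(X^{T_{i-1}})\ge e^{-nR'}$. Condition on an active past and work under $P_i$. Let $A$ consist of the length of $B_i$, the channel outputs during $B_i$, and the next $n$ symbols. Given $A$, the vector $Y^n$ is independent of $B_i$. We bound $I(B_i;A)$ by the divergence from a reference law, in which the length is uniform on $\{1,\ldots,\ell'\}$, the outputs are independent with density $G$, and the later symbols are drawn from the centers. With the sums taken over the phrase,
\begin{align}
I(B_i;Y^n)&\le\ln\ell'+\E\sum_tD(V_{U_t}\|G)+2m'\alpha^2\ln n+O(1)\nonumber\\
&\le\E\sum_tD_\alpha(U_t)+O(\ln\ln n).
\label{info}
\end{align}
The first line uses (\ref{center}). The second uses $2m'\alpha^2=\frac{\alpha}{1-\alpha}\kappa_1$, together with (\ref{stop}) and (\ref{variational}).

Each value of $B_i$ defines a cell of length at least $e^{-nR'}p_0^{\ell'}$, which exceeds $2e^{-nR}$ for large $n$. An estimate without anomaly therefore leaves at most two candidates for $B_i$. Fano's argument gives $H(B_i|Y^n)\le2\ln2+P_i(\calO_n|\text{past})\,\ell'\ln r$, and so
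\begin{equation}
\label{fano}
H(B_i|\text{past})\le\E\sum_tD_\alpha(U_t)+O(\ln\ln n)+P_i(\calO_n|\text{past})\,\ell'\ln r .
\end{equation}
Multiply by the probability of the past, and sum over active pasts and over $i\le N$. Let $T\le n+\ell'$ be the end of the last phrase whose past is active. The left-hand side telescopes to $\E[-\ln p(X^T)]$. By (\ref{tilt}), the power constraint and $D_\alpha\ge0$, the first term on the right sums to at most $nC_\alpha(\gamma)+o(n)$. The second sums to $o(n)$.

Either $p(X^T)<e^{-nR'}$ or $T\ge n$. Hence $-\ln p(X^T)\ge nR'$ unless $p(X^n)\ge e^{-nR'}$. On the latter event, $\theta$ is uniform, given $(X^n,Y^n)$, on an interval longer than $4e^{-nR}$. That event thus has probability at most $2P(\calO_n)\to0$. We obtain
\[
nR'\le nC_\alpha(\gamma)+o(n)+\ell'\ln r\sum_iP_i(\calO_n),
\]
which gives (iii). This completes the converse part of Theorem \ref{thm1}.

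\medskip\noindent
\emph{Discussion.} The two cases correspond to two ways of failing. A single wrong symbol can survive because the later symbols happen not to expose it. This does not depend on the rate, and it causes the jump at $m=1+a$. A burst of noise of logarithmic length can leave polynomially many candidates, while the later symbols supply only about $2m\ln n$ nats for choosing among them. This determines the order $\alpha^*$.

\section{Attaining the Bound with the Itinerary Signal}
\label{itinerary}

We first describe a way of adding weak memory to a block code. It will serve in Section \ref{state} as well.

\medskip\noindent
1.~\emph{Random labels at geometric lags.} Divide time into blocks of length $L$. Given $w>0$ and $\eta>1$, put
\[
g_j=L^6\eta^j,\qquad\sigma_j^2=\frac wL\left(\frac1{g_j}-\frac1{g_{j+1}}\right),\qquad j=0,1,\ldots
\]
Then $\sum_j\sigma_j=O(L^{-7/2})$. For each time $t$ and level $j$, draw an independent table of independent, identically distributed labels. The table is indexed by the contents of the $\lfloor g_j\rfloor$ blocks preceding the block of $t$, or of all preceding blocks if there are fewer. Let $H_{t,j}$ be the label that is read.

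If two pasts share their last $k>2L$ symbols, their labels agree at all levels with $g_j\le k/L-2$. The remaining levels satisfy
\begin{equation}
\label{upperlevels}
\sum\sigma_j^2\le\frac{w}{k-2L}.
\end{equation}
Suppose that a competing itinerary last differed from the true one $g$ blocks before the current block. At levels with $g_j<g$ it reads the true labels. At the other levels, which we call \emph{fresh}, it reads different entries, and
\begin{equation}
\label{lowerlevels}
\sum_{j\ \mathrm{fresh}}\sigma_j^2\ge\frac{w}{\eta Lg}\qquad\text{for }g\ge g_0 .
\end{equation}

\noindent
2.~\emph{Error patterns.} Let $n=NL$, and let the decoder choose an itinerary $\hat X^n$ that maximizes a positive metric $q(\cdot)$. Fix $\alpha\in(\frac12,1)$ and put $\varrho=(1-\alpha)/\alpha<1$. Let $\E'$ denote expectation given $\theta$, the noise, and the entries read along the true itinerary. Under $\E'$, all other entries keep their original independent laws. For a set $\mathcal C$ of competitors, Gallager's bounding step and Jensen's inequality give
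\begin{equation}
\label{gallager}
\Pr\{\hat X^n\in\mathcal C\}\le\E\bigg[\sum_{x^n\in\mathcal C}\frac{\E'q^\alpha(x^n)}{q^\alpha(X^n)}\bigg]^{\varrho}.
\end{equation}
The \emph{pattern} of a competitor is the set $\calD=\{i_1<\cdots<i_s\}$ of blocks in which it differs from $X^n$. We put $i_{s+1}=N+1$.

\begin{lemma}
\label{lem2}
For $\kappa>1+a$ there is $\epsilon_0(\kappa)>0$ with the following property. Suppose that, for a random system, some $\epsilon\le\epsilon_0$ and some constant $K$, every $N$ and every non-empty $\calD$ satisfy
\begin{equation}
\label{pattern}
\Pr\{\hat X^n\text{ has pattern }\calD\}\le K\prod_{l=1}^s\epsilon\,(i_{l+1}-i_l)^{-\kappa}.
\end{equation}
Suppose also that $\Pr\{p(X^{NL})>e^{-NLR_1}\}=O(N^{1-\kappa})$. Then for each $R<R_1$, almost every realization of the system achieves $(R,a)$.
\end{lemma}

\begin{proof}
Let $f(g)=g^{-\kappa}$ for $g\ge1$. Of two integers with sum $g$, one is at least $g/2$, so $f*f\le K_1f$ with $K_1=2^{\kappa+1}\sum_gf(g)$. Take $\epsilon_0=1/(2K_1)$. The patterns with $i_1=i$ have total probability at most $K\sum_{s\ge1}\epsilon^sK_1^{s-1}f(N+1-i)\le2K\epsilon f(N+1-i)$. For fixed $\delta>0$, the first $N'=\lfloor(1-\delta)N\rfloor$ blocks are therefore correct except with probability $O(N^{1-\kappa})$.

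Let $\hat\theta$ be any point of the decoded cell, and let $e_N$ be the probability, given the system, that $|\hat\theta-\theta|>e^{-N'LR_1}$. Then $\E e_N=O(N^{1-\kappa})$. For $N_l=\lceil(1+\delta)^l\rceil$, the series $\sum_lN_l^ae_{N_l}$ has finite mean, so its terms tend to zero almost surely. At time $n$, use the estimate made at the largest $N_l\le n/L$. This achieves every $R<R_1(1-\delta)/(1+\delta)$.
\end{proof}

In both applications, (\ref{gallager}) will be bounded by a product over time. Each symbol in a block strictly between $i_l$ and $i_{l+1}$ will contribute at most $1$, and at most $e^{-\kappa/(Lg)}$ if it lies $g\ge g_0$ blocks after $i_l$. Together, these symbols then contribute at most
\begin{equation}
\label{gap}
\exp\bigg\{-\kappa\sum_{g_0\le g<i_{l+1}-i_l}\frac1g\bigg\}\le g_0^\kappa\,(i_{l+1}-i_l)^{-\kappa}.
\end{equation}

\noindent
3.~\emph{The block law.} Let $m>1+a$ and $0<R<C_{\alpha^*}(\gamma)$. Choose $\alpha\in(\frac12,\alpha^*)$, $\gamma'<\gamma$ and $R_1$ with $R<R_1<C_\alpha(\gamma')$. Since $2m(1-\alpha)>1+a$, we can choose $w<4m$, $\eta>1$, an integer $d$ and a number $\kappa$, and then an integer $J$, such that
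\begin{equation}
\label{choice}
1+a<\kappa<\frac{(1-\alpha)(1-1/d)w}{2\eta},\qquad\frac{w}{4(1-\eta^{-J/2})^2}<m .
\end{equation}
In the rest of this section, asymptotic notation refers to $L\to\infty$.

Appendix B provides $M=\lceil e^{LR_1}\rceil$ distinct codewords in $\mathbb R^L$, each of energy at most $L\gamma'$, such that
\begin{equation}
\label{inner}
\frac1M\sum_{\mathbf u}\int W^\alpha(\mathbf y|\mathbf u)\bigg[\sum_{\mathbf u'\ne\mathbf u}W^\alpha(\mathbf y|\mathbf u')\bigg]^\varrho d\mathbf y=e^{-\Omega(L)}.
\end{equation}
Let $\mathcal U$ be the finite set of their coordinates. A symbol of our system is a pair $x=(u,\omega)$, with $u\in\mathcal U$ and a \emph{marker} $\omega\in\{0,1,\ldots,Jd\}$. Its amplitude is $c(x)=u+L\omega$. Non-zero markers will be rare and conspicuous, so that they cost little power and are almost never misread.

Define a law $P_0$ on blocks by choosing a uniform codeword and independent markers with law $\pi$, where $\pi(\omega)=L^{-3}$ for $\omega\ne0$. Put
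\[
\Gamma=\int\sum_{\mathbf x}[P_0(\mathbf x)W(\mathbf y|c(\mathbf x))]^\alpha\bigg[\sum_{\mathbf x'\ne\mathbf x}[P_0(\mathbf x')W(\mathbf y|c(\mathbf x'))]^\alpha\bigg]^\varrho d\mathbf y .
\]
We split the inner sum, using the subadditivity of $z\mapsto z^\varrho$. Blocks with equal markers contribute (\ref{inner}). Two blocks with different markers have signals at distance at least $L-2\sqrt{L\gamma}\ge L/2$. Each of the $e^{O(L)}$ such pairs in the support of $P_0$ thus contributes at most $e^{-\alpha(1-\alpha)L^2/8}$. Hence $\Gamma=e^{-\Omega(L)}$.

To make all probabilities positive, mix the law of the codeword with the uniform law on $\mathcal U^L$. By dominated convergence, a small enough weight at most doubles $\Gamma$. It also keeps the power of the $u$-part below $(\gamma+\gamma')/2$. We keep the notation $P_0$ and $\Gamma$. Every string in $\mathcal U^L$ still has probability at most $1/M$.

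\medskip\noindent
4.~\emph{The system.} The $u$-part of each block is drawn as under $P_0$, independently of the earlier blocks and of the markers in its own block. The labels are uniform on $\{1,\ldots,d\}$. Index the non-zero markers by $(i,z)\in\{0,\ldots,J-1\}\times\{1,\ldots,d\}$, and draw the marker at time $t$ from
\begin{equation}
\pi_t(i,z)=L^{-3}+L^{-3/2}\sum_{j\equiv i\ (\mathrm{mod}\ J)}\sigma_j\Big(1\{H_{t,j}=z\}-\frac1d\Big),\qquad\pi_t(0)=\pi(0).
\end{equation}
This is a probability vector, with $\E\pi_t=\pi$ and $\pi_t/\pi=1+O(L^{-2})$. The markers have power $O(1/L)$. For large $L$, every realization of the tables therefore gives a system that obeys the power constraint and has $p(X^{NL})\le e^{-NLR_1}$.

For $k>2L$, only the markers contribute to $m_k$. Changing one label moves the vector $(1\{H_{t,j}=z\})_z$ by at most $\sqrt2$ in Euclidean norm. Within a residue class, $\sigma_j$ decays with ratio $\eta^{-J/2}$. Summing over the levels in (\ref{upperlevels}),
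\[
m_k\le\frac{1+o(1)}{8}\sum_{i=0}^{J-1}2\bigg(\sum_{j\equiv i}\sigma_j\bigg)^2\le\frac{1+o(1)}{4(1-\eta^{-J/2})^2}\cdot\frac{w}{k-2L}.
\]
By (\ref{choice}), the memory coefficient is at most $m$ for large $L$.

\medskip\noindent
5.~\emph{The probability of error.} Use the metric $q(x^n)=p(x^n)W(Y^n|c(x^n))$, and apply (\ref{gallager}) to the competitors with pattern $\calD$. They form a product set over the blocks, and they all have the same fresh levels. The labels, symbols and noise of the true itinerary are independent from block to block, because different times use different tables. The bound therefore factorizes.

In a block of $\calD$, the ratio of the conditional probabilities of the competing and true blocks is at most twice their ratio under $P_0$. The true block has law $P_0$, so this block contributes at most $2\Gamma$.

In any other block, the channel terms and the $u$-parts cancel, and the remaining terms are independent over time. Let $\pi'_t$ be the marker law of the competitor. Given the labels that are not fresh, $\pi_t$ and $\pi_t'$ are independent and identically distributed. Since $1-\alpha\varrho=\alpha$ and $1+\varrho=1/\alpha$, time $t$ contributes
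\begin{equation}
\label{quiet}
\E\sum_\omega\pi_t^\alpha(\omega)\big[\E'\pi_t'(\omega)^\alpha\big]^\varrho=\E\sum_\omega\big[\E'\pi'_t(\omega)^\alpha\big]^{1/\alpha}.
\end{equation}
A random variable $\zeta=1+O(L^{-2})$ satisfies $(\E\zeta^\alpha)^{1/\alpha}\le\E\zeta-(\frac{1-\alpha}2-o(1))\operatorname{Var}\zeta$, by expansion around its mean. Apply this to $\zeta=\pi'_t(\omega)/\pi(\omega)$ and sum with weights $\pi(\omega)$. Then (\ref{quiet}) is at most
\[
1-\Big(\frac{1-\alpha}2-o(1)\Big)\Big(1-\frac1d\Big)\sum_{j\ \mathrm{fresh}}\sigma_j^2 .
\]
For large $L$ this is at most $1$, and by (\ref{lowerlevels}) and (\ref{choice}) it is at most $e^{-\kappa/(Lg)}$ when $g\ge g_0$. By (\ref{gap}), inequality (\ref{pattern}) holds with $K=1$ and $\epsilon=2\Gamma L^{6\kappa}$, which tends to zero. Fixing a large $L$ and applying Lemma \ref{lem2} completes the proof of Theorem \ref{thm1}.

\section{Feeding the Channel with the State Signal}
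\label{state}

We now prove Theorem \ref{thm2}. The state has an advantage that the itinerary lacks. Translating most of the branches changes very few branch lengths, but it moves the transmitted signal.

\medskip\noindent
1.~\emph{The upper bound.} This is the shaping bound of \cite{Merhav23}, adapted to our criterion. If $\Pr\{\calO_n\}\to0$, then $h(\theta|Y^n)\le\ln2+(1-\Pr\{\calO_n\})\ln(2e^{-nR})$, so $I(\theta;Y^n)\ge nR-o(n)$. Each $U_t$ is uniform on an interval of length $\sqrt{12\gamma}$. Comparing the law of $Y_t$ with the density proportional to $e^{-\operatorname{dist}(y,\,\text{interval})}$ gives $h(Y_t)\le\ln(\sqrt{12\gamma}+2)+O(\gamma^{-1/2})$. Hence
\[
R\le h(Y_1)-\tfrac12\ln(2\pi e)\le\tfrac12\ln\gamma-\mu+o(1).
\]

\noindent
2.~\emph{The system.} Fix $\tau>0$ with $2\pi e\tau^2<1$, and let $\varphi$ be the density of $\calN(0,\tau^2)$. Choose $\alpha\in(\frac12,1)$ so close to $1$ that
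\[
I_\alpha=\int\varphi^\alpha=(2\pi\tau^2)^{(1-\alpha)/2}\alpha^{-1/2}<1 .
\]
Put $\kappa=2+a$, $\eta=4$ and $w=128\tau^2\kappa/[3(1-\alpha)]$. None of these depends on $\gamma$. We take $\gamma$ large, and then $L$ large. Let $\beta=\lfloor\tau\sqrt{12\gamma}\rfloor-1$ and $r=\beta-2$.

The labels $H_{t,j}$ are now uniform on $\{-1,1\}$. For each $t$ we draw one more independent table, with entries uniform on $[0,1]$. It is indexed by the previous block and the elapsed part of the current block, and its label is $H_t^*$. Define
\[
\Delta_t=H_t^*+\frac12+\sum_j\sigma_jH_{t,j}\in[0,2],\qquad F_t(x|x^{t-1})=\frac{x+\Delta_t}{\beta},\quad1\le x\le r-1 .
\]
Each \emph{interior} symbol $1,\ldots,r-2$ has probability $1/\beta$. The \emph{edge} symbols $0$ and $r-1$ have probabilities $(1+\Delta_t)/\beta$ and $(3-\Delta_t)/\beta$, whose sum is always $4/\beta$.

Two such laws satisfy $h^2\le(\Delta_t-\Delta_t')^2/(4\beta)$. If only levels $j\ge j_0$ differ, then $|\Delta_t-\Delta'_t|\le4\sigma_{j_0}$. By (\ref{upperlevels}), the memory coefficient is at most $4w/\beta$, which is below $m$ for large $\gamma$.

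\medskip\noindent
3.~\emph{The receiver.} By (\ref{recursion}), $\beta S_{t-1}-S_t=X_t+\delta_t$, where $\delta_t=\Delta_t$ for an interior symbol and $\delta_t\in[0,2]$ for an edge symbol. The receiver forms $\tilde Y_t=Y_t/\sqrt{12\gamma}+\frac12$, and then $\beta\tilde Y_{t-1}-\tilde Y_t$ for $2\le t\le n$. The covariance of the resulting noise has norm at most $(\beta+1)^2/(12\gamma)\le\tau^2$. By adding independent Gaussian noise, the receiver obtains
\[
A_t=X_t+\delta_t+\tilde Z_t,\qquad2\le t\le n,
\]
where the $\tilde Z_t$ are independent with density $\varphi$. For each $n$, the added noise can later be fixed at a value that does not increase the probability of anomaly.

The metric is $q=\prod_{t\ge2}q_t$. Here $q_t(x)=\varphi(A_t-x-\Delta'_t)$ for interior $x$, with $\Delta_t'$ computed along the candidate itinerary, and $q_t(x)=\varphi(A_t-x)$ for edge $x$.

\medskip\noindent
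4.~\emph{The probability of error.} Divide the competitors with pattern $\calD$ into at most $L^s$ classes, by specifying the first differing position in each block $i\in\calD$ with $i-1\notin\calD$. Call these positions \emph{opening} times. The later times in those blocks, and all times in a block that follows a block of $\calD$, are called \emph{free}. At a free time the competitor reads an independent copy of $H_t^*$. The remaining times are \emph{quiet}; there the competitor has the true symbol and the true $H_t^*$.

Within a class, $\E'q_t^\alpha(x_t)$ depends on the competitor only through $x_t$. We enlarge the sum in (\ref{gallager}) by allowing all symbols at opening and free times, which turns it into a product over $t$. At those times, if $X_t$ is an edge symbol, we replace the factor by its supremum over $\delta_t\in[0,2]$. Each factor then depends only on $X_t$, $\tilde Z_t$ and the true labels at time $t$, so the factors are independent. Below, constants depend only on $\alpha$ and $\tau$. We use
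\begin{equation}
\label{finite}
\sup_y\sum_{x\in\mathbb Z}\varphi^{z}(y+x)<\infty\quad(z>0),\qquad\E\sup_{0\le\delta\le2}\varphi^{\alpha-1}(\tilde Z_t+\delta)<\infty .
\end{equation}

At an opening or free time $t\ge2$, the factor is $[\sum_x\E'q_t^\alpha(x)]^\varrho$ times the true metric raised to the power $\alpha-1$. By (\ref{finite}), its mean is at most a constant $K_0\ge1$. Time $t=1$ contributes at most $r$.

At a free time, averaging over the uniform label turns the sum over interior symbols into part of an integral:
\[
\sum_x\E'q_t^\alpha(x)\le I_\alpha+\varphi^\alpha(A_t)+\varphi^\alpha(A_t-r+1).
\]
When $X_t$ is interior, the true metric is $\varphi(\tilde Z_t)$, and $\E\varphi^{\alpha-1}(\tilde Z_t)=I_\alpha$. The first term thus contributes at most $I_\alpha^{1+\varrho}$. The other two contribute $O(1/\beta)$, by (\ref{finite}) and because each interior symbol has probability $1/\beta$. The event that $X_t$ is an edge symbol also contributes $O(1/\beta)$. For large $\gamma$, a free time therefore contributes at most some $\nu<1$.

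At a quiet time the factor is $1$ if $X_t$ is an edge symbol or if no level is fresh. Otherwise, let $\Xi$ be the sum of $\sigma_jH_{t,j}$ over the fresh levels, and let $\sigma$ be the largest fresh $\sigma_j$. The event that $X_t$ is interior is independent of the labels. Given this event, the computation in (\ref{quiet}) shows that the mean of the factor is $\int[\E\varphi^\alpha(y-\Xi)]^{1/\alpha}dy$. By Minkowski's inequality, this does not decrease if $\Xi$ is replaced by its largest term $\pm\sigma$. Using $\cosh z\le e^{z^2/2}$, it is at most
\[
e^{-\sigma^2/(2\tau^2)}\,\E\cosh^{1/\alpha}\!\Big(\frac{\alpha\sigma\tilde Z_t}{\tau^2}\Big)
\le\frac{e^{-\sigma^2/(2\tau^2)}}{\sqrt{1-\alpha\sigma^2/\tau^2}}
\le1-\frac{(1-\alpha)\sigma^2}{4\tau^2},
\]
where the last step holds because $\sigma$ is small for large $L$. Interior symbols have total probability at least $\frac12$, and (\ref{lowerlevels}) gives $\sigma^2\ge3w/(16Lg)$ for $g\ge g_0$. By the choice of $w$, a quiet time contributes at most $1$, and at most $e^{-\kappa/(Lg)}$ when $g\ge g_0$.

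Every block of $\calD$, except possibly block $N$, is followed by $L$ free times. Together with (\ref{gap}), this gives (\ref{pattern}) with $K=r\nu^{-L}$ and $\epsilon=K_0L^{1+6\kappa}\nu^L$, which is below $\epsilon_0$ for large $L$.

Finally, the number of edge symbols in $X^n$ is binomial with mean $4n/\beta$, and each has probability at most $3/\beta$. Except with exponentially small probability, $p(X^n)\le e^{-nR_1}$, where
\[
R_1=\ln\beta-\frac{8\ln3}{\beta}=\frac12\ln(12\gamma\tau^2)-o(1)\qquad(\gamma\to\infty).
\]
Lemma \ref{lem2} gives $R_S(m,a)\ge R_1$ for all large $\gamma$. Letting $\tau^2$ approach $1/(2\pi e)$ completes the proof of Theorem \ref{thm2}.

\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\subsection*{Proof of Lemma \ref{lem1}}

Choose $\kappa\in(\kappa_1+\kappa_2,1+a)$, with $\kappa>1$ if $a>0$, and put $\epsilon=(\kappa-\kappa_1-\kappa_2)/3$. We first show that, uniformly in $i$ and $n$,
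\begin{equation}
\label{barrier}
P_i\bigg\{\sum_{k=j}^n\xi_{i,k}>y+(\kappa_2+\epsilon)\ln\frac nj\ \text{ for some }1\le j\le n\bigg\}\to0\qquad\text{as }y\to\infty .
\end{equation}
By (ii), the conditional means in this sum add up to at most $\kappa_2\ln(n/j)+O(1)$. For $l=1,2,\ldots$, consider the indices $j$ with $l-1\le\ln(n/j)<l$. The centered variables with $ne^{-l}<k\le n$ are bounded martingale differences, whose squared bounds sum to $O(l)$. Each centered tail sum is a difference of two partial sums of this martingale. By the maximal form of the Azuma--Hoeffding inequality, these indices contribute at most
\[
2\exp\big\{-\Omega\big([y/2+\epsilon(l-1)]^2/l\big)\big\}
\]
for large $y$. The sum over $l$ tends to zero as $y\to\infty$, which proves (\ref{barrier}).

Let $\mathcal E_i$ be the event that
\[
\Lambda_i\le n^\kappa\qquad\text{and}\qquad\prod_{k=j}^n\lambda_{i,T_i+k}\le K(n/j)^\kappa\quad\text{for all }1\le j\le n .
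\]
By (i) and (\ref{barrier}), there is a constant $K$ such that $P_i(\mathcal E_i)\ge1-\delta/2$ for all $i$ and all large $n$. Put $\Sigma=\sum_i\Lambda_i1\{\mathcal E_i\}$. By (iii),
\begin{equation}
\label{first}
\E[\Sigma\,1\{\calO_n\}]=\sum_iP_i(\calO_n\cap\mathcal E_i)\ge\delta N/2 .
\end{equation}

Each diagonal term of $\E\Sigma^2$ is at most $n^\kappa$. For $i<i'$, put $g=i'-i-1$. Then $g\ell+1\le n$ and $T_i+g\ell\le T_{i'-1}$. On $\mathcal E_i$,
\[
\Lambda_i\Lambda_{i'}\le K\Big(\frac{n}{g\ell+1}\Big)^\kappa\bigg(\prod_{t\le T_i+g\ell}\lambda_{i,t}\bigg)\Lambda_{i'} .
\]
The last two products run over disjoint time intervals whose endpoints are bounded stopping times, so their product has mean one. Since $n/\ell\le N$,
\[
\E\Sigma^2\le(1+2K)Nn^\kappa+2KN\sum_{g=1}^N(N/g)^\kappa .
\]
By (\ref{first}) and the Cauchy--Schwarz inequality, $P(\calO_n)\ge\delta^2N^2/(4\E\Sigma^2)$. If $a=0$, then $\kappa<1$ and $\E\Sigma^2=O(N^2)$, so $P(\calO_n)$ is bounded away from zero. If $a>0$, then $\E\Sigma^2=O(Nn^\kappa)$, so $P(\calO_n)=\Omega(n^{1-\kappa}/\ln n)$, and $1-\kappa>-a$. \qed

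\section*{Appendix B}
\subsection*{Derivation of (\ref{inner})}

This is Gallager's shell argument \cite[Chap.\ 7]{Gallager68}. We use item 3 of Section \ref{properties} with $\gamma'$ in place of $\gamma$. Draw the codewords independently from $\calN(0,\gamma')^{L}$, conditioned on having energy in $[L\gamma'-\sqrt L,\,L\gamma']$. By the central limit theorem, the conditioning event has probability bounded away from zero. For a word on this shell, (\ref{tilt}) gives
\[
W^\alpha(\mathbf y|\mathbf u)=V(\mathbf y|\mathbf u)\,G^{\alpha-1}(\mathbf y)\,e^{-(1-\alpha)LC_\alpha(\gamma')+O(\sqrt L)},
\]
where $V$ and $G$ now denote product densities. By (\ref{fixedpoint}),
\[
\E W^\alpha(\mathbf y|\mathbf u)\le G^\alpha(\mathbf y)\,e^{-(1-\alpha)LC_\alpha(\gamma')+O(\sqrt L)}.
\]
By Jensen's inequality, the mean of the left-hand side of (\ref{inner}) is at most
\[
M^\varrho\int[\E W^\alpha(\mathbf y|\mathbf u)]^{1/\alpha}d\mathbf y\le\exp\{-\varrho L[C_\alpha(\gamma')-R_1]+O(\sqrt L)\}.
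\]
The codewords are almost surely distinct, so some code has all the required properties.

\end{document}
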